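# Group screening for ultra-high-dimensional features without eigenvalue or moment conditions on the design

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The usual theory of marginal least squares group screening requires every group to be well conditioned. This excludes severely unbalanced factors and basis expansions of unevenly distributed covariates. We impose no condition on the distribution of the predictors, and assume only a known bound on the conditional second moment of the response given each group. With $n$ observations and $J$ groups, a clipped least squares rule retains, with high probability, every group of $p$ variables whose marginal utility exceeds a constant times $(p+\log J)/n$. Suppose further that each group consists of $K$ blocks of fixed size $r$, at most one of which is nonzero in any observation, and that $\log J\le n/6$. A polynomial-time rule then needs only a utility of order
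$$n^{-1}\left[K^{r/(r+1)}\{\min(K,n)\log J\}^{1/(2r+2)}+\log J\right].$$
For large $J$, both thresholds are minimax optimal up to constants among rules that keep at most $\sqrt J$ groups. For a centred response, the selected model size is controlled by a nonlinear analogue of the largest eigenvalue. We give no efficient algorithm for the first rule when $p$ grows.

**KEYWORDS** Ultra-high-dimensional; group screening; arbitrary design; sure screening property; minimax lower bound

**AMS SUBJECT CLASSIFICATIONS** 62J05; 62C20; 62G35

## 1. Introduction

Many regression models describe one explanatory quantity by several columns. A factor in an analysis of variance (ANOVA) is coded by the indicators of its levels, and a component of an additive model by a set of basis functions. Such columns should be kept or discarded together. They are also often badly conditioned, because some levels are rare or some knot intervals receive little probability.

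Penalised group selection was developed by Yuan and Lin (2006), and Wei and Huang (2010) analysed it under a sparse Riesz condition. When there are very many groups, it is common to shorten the list first by the marginal screening of Fan and Lv (2008). Versions for grouped predictors were given by Fan, Feng, and Song (2011), Niu, Zhang, Liu, and Li (2019) and Qiu and Ahn (2020).

Our starting point is Niu et al. (2019), who studied the model
$$Y=\sum_{j=1}^J X_j^{\mathrm T}\beta_j+\varepsilon,\qquad X_j\in\mathbb R^{p_j}. \tag{1}$$
Let $\mathcal M_*=\{j:\beta_j\ne0\}$, let $v_j$ be the best linear predictor of $Y$ from $X_j$, and let $\Sigma$ be the second moment matrix of all predictors. They assumed bounded predictors, bounded group sizes, a bounded regression function and exponential moments of the error. They also required the eigenvalues of each $EX_jX_j^{\mathrm T}$ to be bounded away from zero and infinity. If $\|v_j\|^2/p_j\ge cn^{-\kappa}$ on $\mathcal M_*$ with $\kappa<1/2$, their rule retains $\mathcal M_*$ among $O(n^\kappa\lambda_{\max}(\Sigma))$ groups, with failure probability $O(J\exp\{-c_1n^{1-2\kappa}\})$. They left weaker conditions for future work.

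Three other lines of research are relevant.

- In the Gaussian sequence model, group selection requires squared signal of order $(\sqrt{p\log J}+\log J)/n$ (Butucea, Mammen, Ndaoud, & Tsybakov, 2023). This corresponds to a perfectly conditioned design.
- For prediction with an arbitrary design, Forster and Warmuth (2002) obtained excess risk of order $p/n$ in expectation. Mourtada, Vaškevičius, and Zhivotovskiy (2021) obtained $\{p\log(n/p)+L\}/n$ with probability $1-e^{-L}$. Our assumption on the response is theirs.
- A single factor with a binary response is closely related to testing two discrete distributions in Hellinger distance. That problem was solved at fixed confidence by Diakonikolas and Kane (2016) and Daskalakis, Kamath, and Wright (2018). Diakonikolas, Gouleakis, Kane, Peebles, and Price (2021) treated total variation distance at high confidence.

We keep the utility $\|v_j\|^2$ and determine how large it must be when nothing is assumed about the design distribution. For general groups the answer is $(p+\log J)/n$, with no factor $\log n$. For local groups, which include factors and piecewise polynomial bases, the answer is the smaller quantity displayed in the abstract. At $r=1$ and fixed confidence it agrees with the Hellinger testing rate. To our knowledge, the logarithm-free screening bound, the exponents for $r\ge2$, and the sharp dependence of the local threshold on $J$ are new.

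Several tools are borrowed. Lemma A.1 combines Gaussian smoothing of truncated criteria (Audibert & Catoni, 2011) with a leverage argument of Cohen et al. (2015). Our cell statistic extends the count-normalised statistic of Chan, Diakonikolas, Valiant, and Valiant (2014). Hiding rare informative cells among frequent uninformative ones is a standard device in distribution testing, used for instance by Diakonikolas and Kane (2016). Kong and Valiant (2018) showed that an ill-conditioned design can hide a linear signal from a small sample.

Section 2 defines the two rules, and Section 3 states their guarantees and the lower bounds. Section 4 works out two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. Clipped group SIS and a cellwise algorithm

### 2.1. Clipped marginal regression based on grouped predictors

Let $(y_i,x_{i1},\ldots,x_{iJ})$, $i=1,\ldots,n$, be independent observations from (1). Put $\psi(u)=\max\{-1,\min(u,1)\}$. For a constant $A>0$, define
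$$S_j=\sup_{\gamma\in\mathbb R^{p_j}}\sum_{i=1}^n\left\{\psi(y_i\,\gamma^{\mathrm T}x_{ij})-A\,\psi(\gamma^{\mathrm T}x_{ij})^2\right\}. \tag{2}$$
Without clipping, $4AS_j/n$ would be exactly the sample utility of Niu et al. (2019). Like that utility, $S_j$ is unchanged by invertible linear transformations of the group. Given a confidence parameter $L\ge1$, we select
$$\hat{\mathcal M}=\{j:S_j\ge A(p_j+L)\}.$$
The criterion in (2) is a concave quadratic on each region of an arrangement of at most $4n$ hyperplanes. It can therefore be maximised in polynomial time when $p_j$ is bounded.

### 2.2. Cellwise algorithm for local groups

Call group $j$ *local of order $r$* if $X_j$ consists of $K_j$ known blocks of length $r$, at most one of which is nonzero. The index of that block is the *cell* of the observation, and its content is denoted by $u\in\mathbb R^r$. The zero vector is assigned to the first cell. A factor is local of order one, and piecewise polynomials of degree less than $r$ form a local group of order $r$.

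Most cells may contain too few observations for a useful fit. The following algorithm pools their evidence.

*Step 1.* Draw $r+2$ independent Poisson numbers with mean $\nu=n/(2r+4)$. Form disjoint subsamples $\mathcal I_0,\ldots,\mathcal I_{r+1}$ of these sizes. If their sum exceeds $n$, return the empty set. Otherwise carry out Steps 2–4 for every cell $a$ of every group, using only observations in that cell.

*Step 2.* Compute (2) from $\mathcal I_0$, with covariate $u$. Call the result $S_{ja}$.

*Step 3.* Start with the coordinate forms $t_k(u)=u_k$, $k\le r$. For $l=1,\ldots,r-1$, draw a pivot $u^*$ from $\mathcal I_l$ with probability proportional to $t_l(u^*)^2$, and replace
$$t_k\quad\text{by}\quad t_k-\{t_k(u^*)/t_l(u^*)\}\,t_l,\qquad k>l.$$
If no point has $t_l\ne0$, leave the forms unchanged.

*Step 4.* For a form $t$, let $Z=\sum t(u_i)y_i$ and $V=\sum t(u_i)^2$, summed over $\mathcal I_r$. Define $Z',V'$ in the same way from $\mathcal I_{r+1}$. With $0/0=0$, put
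$$W(t)=\frac{ZZ'}{V+V'},\qquad W_{ja}=\sum_{l=1}^rW(t_l).$$

*Step 5.* For constants $b_0,C_0$, set
$$\bar K_j=\max\{L,\min(K_j,n)\},\quad h_j=\sqrt{\bar K_jL},\quad \tau_j=Ar+\log(\bar K_j/L),\quad b_j=b_0\sqrt{\bar K_j/L}.$$
Compute
$$T_{j1}=\sum_a(S_{ja}-\tau_j)_+,\qquad T_{j2}=b_j\sum_a\psi(W_{ja}/b_j),$$
and select $\tilde{\mathcal M}=\{j:\max(T_{j1},T_{j2})\ge C_0h_j\}$.

The first sum detects cells with a strong signal, and the second detects many cells with a weak one. For fixed $r$, the algorithm runs in polynomial time.

## 3. Theoretical properties

Since $X_j$ need not have moments, define $v_j$ as the $L^2$ projection of $Y$ onto the square integrable linear functions of $X_j$, and write $\|v_j\|^2=Ev_j^2$. This is the usual utility whenever second moments exist. Put $m_j=E(Y\mid X_j)$ and
$$\Lambda=\sup_{f_1,\ldots,f_J}\frac{\operatorname{Var}\{\sum_jf_j(X_j)\}}{\sum_j\operatorname{Var}f_j(X_j)},$$
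where the supremum is over square integrable functions. This is the largest nonlinear correlation eigenvalue; see Guo and Zhang (2022). It equals one for independent groups. We use two conditions.

(C1) $E(Y^2\mid X_j)\le1$ almost surely, for every $j$.

(C2) $EY=0$.

Any known bound can replace 1 in (C1) after rescaling $Y$. Thus (C1) covers a bounded regression function with an independent error of finite variance. Condition (C2) is used only to bound the model size.

**Theorem 3.1.** *Assume (C1), and let $L\ge1$ and $A\ge A_*$, where $A_*$ is an absolute constant. There is a constant $C$, depending only on $A$, with the following properties.*

*(a) If $\|v_j\|^2\ge C(p_j+L)/n$ for all $j\in\mathcal M_*$, then*
$$P\{\mathcal M_*\subset\hat{\mathcal M}\}\ge1-|\mathcal M_*|e^{-2L}.$$

*(b) With probability at least $1-Je^{-2L}$, every $j\in\hat{\mathcal M}$ satisfies $nEm_j^2>p_j+L$. Under (C2), this implies $\sum_{j\in\hat{\mathcal M}}(p_j+L)\le n\Lambda$.*

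The following corollary puts the result in the form used by Niu et al. (2019).

**Corollary 3.1.** *Assume (C1) and $\min_{j\in\mathcal M_*}\|v_j\|^2/p_j\ge cn^{-\kappa}$, with $0<\kappa<1$. Take $A\ge A_*$ and $L=c_1n^{1-\kappa}$, where $c_1=c/(2C)$. For all large $n$,*
$$P\{\mathcal M_*\subset\hat{\mathcal M}\}\ge1-|\mathcal M_*|\exp\{-2c_1n^{1-\kappa}\}.$$
*Under (C2), $|\hat{\mathcal M}|\le n^\kappa\Lambda/c_1$ with probability at least $1-Je^{-2L}$.*

*Suppose, in place of (C2), that the predictors and group sizes are uniformly bounded and that $\lambda_{\min}(EX_jX_j^{\mathrm T})\ge\tau_0>0$. If $A$ is large enough in terms of these bounds, then $|\hat{\mathcal M}|\le n^\kappa\lambda_{\max}(\Sigma)/c_1$ with probability $1-O(Je^{-2L})$.*

Thus, when the errors are independent of the predictors, both conclusions of Niu et al. (2019) are recovered with a better exponent. Improving the exponent under their assumptions alone would be routine. The main gain is that sure screening needs none of their design conditions.

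**Remark 3.1.** Without design conditions, the ordinary correlation matrix cannot replace $\Lambda$. Let $Y=X_1$ be a fair sign. Let every other predictor equal $X_1$, except on independent events of tiny probability on which it takes a huge symmetric value. The correlation matrix can be arbitrarily close to the identity, while all observed columns coincide with probability close to one.

For local groups, define
$$H(K)=K^{r/(r+1)}\{L\min(K,n)\}^{1/(2r+2)}+L. \tag{3}$$

**Theorem 3.2.** *Assume (C1), and suppose that every group is local of order $r$. Let $A\ge A_*$ and $1\le L\le n/6$. There are constants $b_0,C_0,C$, depending only on $A$ and $r$, with the following properties.*

*(a) If $\|v_j\|^2\ge CH(K_j)/n$ for all $j\in\mathcal M_*$, then*
$$P\{\mathcal M_*\subset\tilde{\mathcal M}\}\ge1-|\mathcal M_*|e^{-2L}-e^{-n/6}.$$

*(b) With probability at least $1-2Je^{-2L}$, every $j\in\tilde{\mathcal M}$ satisfies $nEm_j^2>h_j$. Under (C2), this implies $\sum_{j\in\tilde{\mathcal M}}h_j\le n\Lambda$.*

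The cell probabilities and the distributions within cells are arbitrary, and $K_j$ may exceed $n$.

To show that both thresholds are necessary, call a model (1) *elementary* if it has independent groups, predictors in $[-1,1]$, exactly one active group, $Y\in\{-1,1\}$, $EY=0$ and $E(\varepsilon\mid X_1,\ldots,X_J)=0$. Such a model satisfies (C1) and (C2), with $\Lambda=1$.

**Theorem 3.3.** *There are absolute constants $c>0$ and $J_0$ such that the following holds for $J\ge J_0$ and $L=\log J\le n/6$. In each class below, every possibly randomised rule selecting at most $\sqrt J$ groups misses the active group $j$ with probability at least $1/2$ under some elementary model.*

*(a) All groups have $p$ variables, and $\|v_j\|^2\ge c\min\{1,(p+L)/n\}$.*

*(b) All groups are local of order $r$ with $K$ cells, and $\|v_j\|^2\ge c\min\{1,H(K)/n\}$.*

*In (b), the groups can be taken to be factors with $K$ levels when $r=1$ and $K\ge2$. When $r=2$, they can be taken to be bases of the piecewise linear, not necessarily continuous, functions of a scalar covariate on $K$ intervals.*

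In an elementary model, $m_j=0$ for every inactive group. Above the respective thresholds, with $L=\log J$, our rules therefore return exactly $\mathcal M_*$ with probability $1-O(1/J)$. The upper and lower bounds thus match on the same class.

## 4. Examples

The following are consequences of the theorems, with $L=\log J\le n/6$ and $J\ge J_0$. We report no simulations.

**Example 4.1 (unbalanced ANOVA).** For a factor coded by all its level indicators, $v_j=m_j$. With $K$ levels of arbitrary probabilities and $L\le K\le n$, the optimal threshold is of order $K^{3/4}L^{1/4}/n$. At $K=n$, a utility of order $(L/n)^{1/4}$ suffices, although there is only one observation per level on average. A small fixed utility can be screened for $K$ up to order $n^{3/2}/\sqrt L$, and no further.

**Example 4.2 (additive models).** Splines of order $r$ on $K$ knot intervals lie in the space of piecewise polynomials, and enlarging a group can only increase its utility. Theorem 3.2 therefore applies to spline utilities without any condition on the covariate distribution. In contrast, Fan et al. (2011) assume a density bounded away from zero and infinity.

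For $L\le p\le n$ and fixed $r$, the thresholds compare as follows.

| Group of $p$ variables | Optimal order of $n\Vert v_j\Vert^2$ |
|---|---|
| Gaussian sequence model (Butucea et al., 2023) | $p^{1/2}L^{1/2}$ |
| Factor with arbitrary level probabilities | $p^{3/4}L^{1/4}$ |
| Piecewise linear basis, arbitrary covariate | $p^{5/6}L^{1/6}$ |
| Arbitrary local group of order $r$ | $p^{1-1/(2r+2)}L^{1/(2r+2)}$ |
| Arbitrary group | $p$ |

## 5. Concluding remarks

Under (C1), marginal group screening remains possible for every design distribution. We have determined the required signal, up to constants, for general groups and for local groups of fixed order.

Several questions remain. The rules need a known bound in (C1), and their constants have not been tuned for practice. We do not know whether the threshold of Theorem 3.1 is attainable in polynomial time for growing groups. For $r\ge3$, our lower bound uses general local groups, so univariate splines of higher order may admit a smaller threshold.

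## Appendix 1. Five lemmas

We use the elementary inequalities
$$|\psi(u)-u|\le u^2/4,\qquad |\psi(u+w)|\le|\psi(u)|+|\psi(w)|, \tag{A1}$$
$$|\psi(u+w)-\psi(u)-\psi(w)|\le\psi(u)^2+\psi(w)^2. \tag{A2}$$
To check (A2), note that for $|u|,|w|\le1$ its left side is at most $(u+w)^2/4$. For $u\ge1$ it is at most one, because $0\le\psi(u+w)-\psi(w)\le2$. The remaining cases follow by symmetry.

If $Ey^2\le1$ and $Ey=m$, treating $|u|\le1$ and $|u|>1$ separately gives
$$E\psi(yu)^2\le\psi(u)^2,\qquad |E\psi(yu)-m\psi(u)|\le2\psi(u)^2. \tag{A3}$$

**Lemma A.1.** *Let $x_1,\ldots,x_k\in\mathbb R^p$ be fixed, and let $y_i$ be independent with $Ey_i=m_i$ and $Ey_i^2\le1$. For an absolute constant $A_0\ge1$, the variable*
$$\Delta=\sup_\gamma\sum_i\{\psi(y_i\gamma^{\mathrm T}x_i)-m_i\psi(\gamma^{\mathrm T}x_i)-A_0\psi(\gamma^{\mathrm T}x_i)^2\}$$
*satisfies $Ee^\Delta\le e^{A_0p}$.*

**Proof.** Constants in this proof are absolute. Fix $\epsilon>0$. For $R\subset\{1,\ldots,k\}$, put $\Gamma_R=\epsilon I+\sum_{i\in R}x_ix_i^{\mathrm T}$. Under a probability measure $\Pi$, let $R$ be a uniformly random subset and, given $R$, let $\gamma,\gamma'$ be independent $N(0,\Gamma_R^{-1})$ vectors. Write $u_i=\gamma^{\mathrm T}x_i$, $u_i'=\gamma'^{\mathrm T}x_i$ and
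$$F_i=\psi(y_iu_i)+2\psi(y_iu_i)^2+3\psi(y_iu_i')^2.$$
Since $|F_i|\le6$, we have $e^{F_i}\le1+F_i+CF_i^2$. By (A3),
$$\log E_ye^{F_i}\le\bar F_i:=m_i\psi(u_i)+C\{\psi(u_i)^2+\psi(u_i')^2\}.$$
Hence $\mathcal Z=\int\exp\{\sum_i(F_i-\bar F_i)\}\,d\Pi$ has expectation at most one. Jensen's inequality gives, simultaneously for all probability measures $\Pi_0$,
$$\int\sum_iF_i\,d\Pi_0\le\int\sum_i\bar F_i\,d\Pi_0+\mathrm{KL}(\Pi_0\Vert\Pi)+\log\mathcal Z. \tag{A4}$$

Take $\gamma_0$ with $\|\gamma_0\|^2\le1/\epsilon$. Put $a_i=\gamma_0^{\mathrm T}x_i$, $T=\{i:|a_i|>1\}$ and $D_0=\sum_i\psi(a_i)^2$. Under $\Pi_0$, let $R$ be a uniformly random subset of $T^c$, and let $\gamma\sim N(\gamma_0,\Gamma_R^{-1})$ and $\gamma'\sim N(0,\Gamma_R^{-1})$ be conditionally independent. Then
$$\mathrm{KL}(\Pi_0\Vert\Pi)\le|T|\log2+\tfrac12\sum_{i\notin T}a_i^2+\tfrac12\le D_0+\tfrac12.$$
Under $\Pi_0$, $u_i=a_i+\xi_i$, where $\xi_i$ is symmetric and has the law of $u_i'$. By (A2) and then (A1),
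$$\psi(y_ia_i)\le\psi(y_iu_i)-\psi(y_i\xi_i)+2\psi(y_iu_i)^2+3\psi(y_i\xi_i)^2.$$
Thus $\psi(y_ia_i)\le\int F_i\,d\Pi_0$. The same inequalities and $|m_i|\le1$ give
$$\int\bar F_i\,d\Pi_0\le m_i\psi(a_i)+C\psi(a_i)^2+C\int\psi(\xi_i)^2\,d\Pi_0.$$

Let $\ell_i(R)=x_i^{\mathrm T}\Gamma_R^{-1}x_i$. Given $R$, the mean of $\psi(\xi_i)^2$ is at most $\min\{1,\ell_i(R)\}$. We sum this bound over three sets of indices.

- Indices in $T$ contribute at most $|T|\le D_0$.
- Indices in $R$ contribute at most $\sum_{i\in R}\ell_i(R)\le p$.
- For $i\in T^c\setminus R$, the Sherman–Morrison formula gives
$$\min\{1,\ell_i(R)\}\le\frac{2\ell_i(R)}{1+\ell_i(R)}=2\ell_i(R\cup\{i\}).$$
The sets $R$ and $R\cup\{i\}$ are equally likely, so these indices contribute at most $2p$ on average.

Substitution in (A4) yields
$$\sum_i\{\psi(y_ia_i)-m_i\psi(a_i)\}\le A_0D_0+A_0p+\log\mathcal Z.$$
This proves the claim for the supremum over $\|\gamma_0\|^2\le1/\epsilon$. Let $\epsilon\downarrow0$ and use monotone convergence. ■

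From now on, put $A_*=2A_0+3$, $B=A+3$ and $\eta=(A+1)^{-2}$.

Consider either $n$ independent observations of one group, or a Poisson sample restricted to one cell. Let $\mu$ be the mean counting measure of its covariates and $\lambda$ its total mass. Let $m$ be the conditional mean of the response, so that $|m|\le1$. Let $v$ be the projection of $m$ onto the linear forms in $L^2(\mu)$. For a linear form $t$, define
$$I(t)=\int m\psi(t)\,d\mu,\qquad D(t)=\int\psi(t)^2\,d\mu,$$
and put
$$\vartheta=\int v^2\,d\mu,\qquad \theta=\sup_t\{I(t)-BD(t)\},\qquad M=\int m^2\,d\mu.$$

**Lemma A.2.** *Let $S$ be the statistic (2) of such a sample in dimension $p$. Then*
$$\vartheta/(4B+1)\le\theta\le M,\qquad Ee^{-\eta S}\le e^{-\eta\theta},\qquad Ee^S\le e^{A_0p+M}.$$
*For a Poisson sample, also $E(e^S;\text{the sample is nonempty})\le e^{A_0p}(e^M-e^{-\lambda})$.*

**Proof.** By (A1), $I(cv)-BD(cv)\ge\{c-(B+\tfrac14)c^2\}\vartheta$. Maximising over $c$ gives the lower bound on $\theta$. The upper bound follows from $m\psi-B\psi^2\le m^2$.

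Fix $t$ and let $g=\psi(yt)-A\psi(t)^2$. Then $|g|\le A+1$ and, by (A3), $E(g^2\mid x)\le(A+1)^2\psi(t)^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$E(e^{-\eta g}\mid x)-1\le-\eta\{m\psi(t)-B\psi(t)^2\}.$$
Under either sampling scheme, this implies $Ee^{-\eta S}\le\exp[-\eta\{I(t)-BD(t)\}]$. Now optimise over $t$.

Since $A\ge2A_0$,
$$S\le\Delta+\sup_t\sum_i\{m(x_i)\psi(t(x_i))-\tfrac A2\psi(t(x_i))^2\}\le\Delta+\tfrac12\sum_im(x_i)^2. \tag{A5}$$
Apply Lemma A.1 conditionally on the covariates, and use $e^{m^2/2}-1\le m^2$. For the last claim, subtract the contribution of the empty sample, which has probability $e^{-\lambda}$. ■

The next two lemmas concern one cell. Their constants depend only on $A$ and $r$. We use the Mecke formula (Last & Penrose, 2017, Chapter 4). For a Poisson process $\mathcal P$ with intensity $\omega$, it states that
$$E\sum_{z\in\mathcal P}f(z,\mathcal P\setminus\{z\})=\int Ef(z,\mathcal P)\,d\omega(z),$$
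with the analogous identity for ordered pairs of distinct points. We also use $E\prod_{z\in\mathcal P}g(z)=\exp\int(g-1)\,d\omega$.

**Lemma A.3.** *For every fixed linear form $t$, the variable $W=W(t)$ satisfies*
$$e^{-2D(t)}\{|I(t)|-2D(t)\}_+^2\le EW\le M,$$
$$E|W|\le C(1+\theta),\qquad EW^2\le C\min(1,\lambda)+C(1+\theta)^2EW.$$

**Proof.** For $s>0$, define
$$N(s)=\int mte^{-st^2}d\mu,\qquad G(s)=\int(1-e^{-st^2})\,d\mu,\qquad R(s)=\int_0^sN(z)^2\,dz.$$
The Poisson identities and (C1) give
$$E(Ze^{-sV})=Ne^{-G},\qquad E(Z^2e^{-sV})\le(G'+N^2)e^{-G}.$$
Use $z^{-1}=\int_0^\infty e^{-sz}ds$, $z^{-2}=\int_0^\infty se^{-sz}ds$ and $V+V'\ge2\sqrt{VV'}$. Independence of the two subsamples yields
$$E|W|\le\tfrac12E(Z^2/V)\le\tfrac12\int_0^\infty(G'+N^2)e^{-G}ds, \tag{A6}$$
$$EW=\int_0^\infty N^2e^{-2G}ds,\qquad EW^2\le2\int_0^\infty s(G'^2+N^4)e^{-2G}ds. \tag{A7}$$
By the Cauchy–Schwarz inequality, $N^2\le MG'$. Thus (A6) is finite, which justifies Fubini's theorem in (A7), and $EW\le M$.

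For real $u$, the function $z\mapsto ue^{-zu^2}-\psi(u)$ has $L^2[0,1]$ norm at most $2\psi(u)^2$. Indeed, its norm is at most $|u|^3$ when $|u|\le1$, and at most $1+2^{-1/2}$ otherwise. Its absolute value at $z=1$ is at most $\psi(u)^2$. Taking $u=\sqrt s\,t$ and applying Minkowski's inequality gives
$$\left|\sqrt{R(s)}-|I(\sqrt s\,t)|\right|\le2D(\sqrt s\,t),\qquad \sqrt s\,|N(s)|\le|I(\sqrt s\,t)|+D(\sqrt s\,t). \tag{A8}$$
Also $G(s)\le D(\sqrt s\,t)\le2G(s)$. Since $EW\ge e^{-2G(1)}R(1)$, the lower bound on $EW$ follows.

For $c\ge1$ we have $|\psi(cu)-c\psi(u)|\le c^2\psi(u)^2$. Hence every form $f$ satisfies
$$c|I(f)|\le|I(cf)|+c^2D(f)\le\theta+(B+1)c^2D(f).$$
Taking $c^2=1+\theta/D(f)$ gives $I(f)^2\le C\{\theta+D(f)\}D(f)$, which is trivial if $D(f)=0$. By (A8),
$$R(s)+sN(s)^2\le C\{\theta+G(s)\}G(s). \tag{A9}$$
Splitting the integral into the intervals on which $k\le G<k+1$, we obtain
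$$\int_0^\infty N^2e^{-G}ds\le C\sum_{k\ge0}e^{-k}(\theta+k+1)(k+1)\le C(1+\theta).$$
Together with (A6), this bounds $E|W|$.

Finally, $G$ is concave with $G(0)=0$ and $G\le\lambda$. So $sG'\le G$ and $\int sG'^2e^{-2G}ds\le\min(1,\lambda)$. By (A9), the integral of $sN^4e^{-2G}$ over $\{G\le1+\theta\}$ is at most $C(1+\theta)^2EW$. Over $\{G>1+\theta\}$, the same splitting bounds it by $C\sum_k(k+1)^4e^{-2k}\le C$. This last set is empty when $\lambda\le1$. ■

**Lemma A.4.** *The cell statistic $W_a=\sum_{l\le r}W(t_l)$ satisfies $EW_a\ge c\min(1,\vartheta)^{r+1}$.*

**Proof.** By Lemma A.3, every term has nonnegative conditional mean given the forms. We may therefore assume $\vartheta>0$. Put
$$\delta=\min(1,\vartheta),\qquad \epsilon=(r6^{r+1})^{-1},\qquad d=\epsilon^2\delta,\qquad d_l=6^{l-1}d.$$
Let $g_1=\epsilon v/\sqrt{\max(1,\vartheta)}$. By (A1), $D(g_1)\le d$ and $I(g_1)\ge\epsilon\delta-d$.

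The eliminations in Step 3 give successive decompositions
$$g_l=c_lt_l+g_{l+1}\quad(l<r),\qquad g_r=c_rt_r,$$
where $g_{l+1}$ lies in the span of the updated forms $t_{l+1},\ldots,t_r$. If a pivot $u^*$ is drawn, those forms vanish at $u^*$, so $c_l=g_l(u^*)/t_l(u^*)$.

Call elimination $l$ successful if $D(c_lt_l)\le2d_l$. If $D(g_l)\le d_l$, then success implies, by (A1) and (A2),
$$D(g_{l+1})\le d_{l+1},\qquad |I(g_l)-I(c_lt_l)-I(g_{l+1})|\le3d_l. \tag{A10}$$

Condition on the earlier eliminations and suppose that $D(g_l)\le d_l$. If $\sup_cD(ct_l)\le2d_l$, success is certain. Otherwise, by continuity, some multiple $t$ of $t_l$ has $D(t)=2d_l$. Let $\mathcal G=\{|g_l|\le|t|,\ t\ne0\}$. A pivot in $\mathcal G$ ensures success, and
$$\int_{\mathcal G}\psi(t)^2d\mu\ge D(t)-D(g_l)\ge d_l.$$
Let $V$ be the sum of $t^2$ over the pivot subsample. Markov's inequality for the sum of $\psi(t)^2$ gives $P(V\ge1)\le2d_l\le1/2$. By the Mecke formula,
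$$P(u^*\in\mathcal G)=\int_{\mathcal G}E\frac{t(u)^2}{t(u)^2+V}\,d\mu(u)\ge\frac14\int_{\mathcal G}\psi(t)^2d\mu\ge\frac d4.$$

Thus all $r-1$ eliminations succeed with probability at least $(d/4)^{r-1}$. On that event, (A10) gives $\sum_lI(c_lt_l)\ge\epsilon\delta-6^rd$, and $D(c_lt_l)\le6^rd\le1/2$ for every $l$. For some $l$, therefore,
$$I(c_lt_l)-2D(c_lt_l)\ge\epsilon\delta/r-3\cdot6^rd=\epsilon\delta/(2r).$$
For this $l$ we have $c_l\ne0$ and $W(c_lt_l)=W(t_l)$. Lemma A.3 now gives
$$EW_a\ge(d/4)^{r-1}e^{-1}\{\epsilon\delta/(2r)\}^2=c\,\delta^{r+1}.\qquad ■$$

The last lemma shows that $r$ observations in a cell can be almost uninformative.

**Lemma A.5.** *For every $r\ge1$ and $\epsilon>0$, there is a random pair $(Q,\beta)$, with $Q$ a law on $[-1,1]^r$, that has the following properties.*

*(a) Given the pair and $U\sim Q$, the variable $\beta^{\mathrm T}U$ lies in $[-1,1]$, has mean zero and has variance at least $1/3$.*

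*(b) Draw the pair once, and then $k$ independent observations with $U_i\sim Q$ and signs $y_i$ of conditional mean $\beta^{\mathrm T}U_i$. Let $\mathcal L_k$ be the likelihood ratio of these observations against the law $P_0$ with the same covariate distribution and independent fair signs. Then $\mathcal L_k\le2^k$ for all $k$, and $E_0(\mathcal L_k-1)^2\le\epsilon$ for $k\le r$.*

**Proof.** We have $\mathcal L_k=2^kP(y_1,\ldots,y_k\mid U_1,\ldots,U_k)\le2^k$. For $r=1$, take $U$ and $\beta$ to be independent fair signs. Then $\mathcal L_1=1$.

For $r\ge2$, draw $\alpha$ uniformly from $[-1/(2r),1/(2r)]^{r-1}$. Independently draw $\sigma=\pm e^{-z}$, with a fair sign and $z$ uniform on $[R,2R]$, where $R\ge1$. Let $Q$ be the law of
$$U=(w,\ \alpha^{\mathrm T}w+\sigma\zeta),\qquad w=(1,w_2,\ldots,w_{r-1}),$$
where $\zeta,w_2,\ldots,w_{r-1}$ are independent and uniform on $[-1,1]$. With $\beta=(-\alpha,1)/\sigma$ we have $\beta^{\mathrm T}U=\zeta$, which proves (a).

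For $r$ observations, collect the $w$'s in an $r\times(r-1)$ matrix $\mathbf w$ and the $\zeta$'s in a vector $\boldsymbol\zeta$. Almost surely $\mathbf w$ has full column rank, and $\boldsymbol\zeta=\mathbf wz_0+z_1e$ with $z_1\ne0$. Here $e$ is a unit normal to the column space, chosen as a function of $\mathbf w$. Given $\mathbf w$, observing the last coordinates is equivalent to observing $(\alpha+\sigma z_0,\ \sigma z_1)$.

For fixed $(\mathbf w,\boldsymbol\zeta)$, the total variation distance between the law of this pair and that of $(\alpha,\sigma)$ is at most
$$re^{-R}\|z_0\|_1+\big|\log|z_1|\big|/R,$$
which tends to zero as $R\to\infty$. By dominated convergence, the joint law of the covariates and $\boldsymbol\zeta$ is within $o(1)$, in total variation, of a law under which they are independent. Under that law the responses are independent fair signs. Hence $E_0|\mathcal L_r-1|\to0$, and boundedness gives $E_0(\mathcal L_r-1)^2\to0$. For $k<r$, $\mathcal L_k$ is a conditional expectation of $\mathcal L_r$, so Jensen's inequality completes the proof. ■

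## Appendix 2. Proofs of Theorem 3.1 and Corollary 3.1

**Proof of Theorem 3.1.** Apply Lemma A.2 to group $j$, for which $\vartheta=n\|v_j\|^2$ and $M=nEm_j^2$. Markov's inequality gives
$$P\{S_j<A(p_j+L)\}\le\exp\left\{\eta A(p_j+L)-\frac{\eta n\|v_j\|^2}{4B+1}\right\}.$$
This is at most $e^{-2L}$ under the condition in (a), with $C=(4B+1)(A+2/\eta)$.

If $nEm_j^2\le p_j+L$, then
$$P\{S_j\ge A(p_j+L)\}\le\exp\{A_0p_j-(A-1)(p_j+L)\}\le e^{-2L}.$$
Union bounds prove both probability statements. Under (C2), every $m_j$ is centred, and
$$\sum_jEm_j^2=E\Big(Y\sum_jm_j\Big)\le\Big(\Lambda\sum_jEm_j^2\Big)^{1/2}.$$
Therefore
$$\sum_jEm_j^2\le\Lambda, \tag{A11}$$
which gives the size bound. ■

**Proof of Corollary 3.1.** Once $L\ge1$, active groups satisfy $n\|v_j\|^2\ge2Cp_jL\ge C(p_j+L)$. The first two assertions follow from Theorem 3.1.

For the last, let $\|X_j\|\le R$ and put $\bar z=n^{-1}\sum_im_j(x_{ij})x_{ij}$. Since $L=o(n)$, Hoeffding's inequality shows that, with probability $1-O(e^{-2L})$,
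$$n^{-1}\sum_ix_{ij}x_{ij}^{\mathrm T}\succeq\tfrac12\tau_0I,\qquad \|\bar z-EX_jY\|^2\le C'L/n,$$
where $C'$ does not depend on $A$. On this event,
$$\sum_i\psi(\gamma^{\mathrm T}x_{ij})^2\ge\tfrac12n\tau_0\min(\|\gamma\|^2,R^{-2})\qquad\text{for all }\gamma.$$
If $A\ge4R^2/\tau_0$, vectors with $\|\gamma\|>1/R$ give nonpositive values in the supremum in (A5). For the other vectors there is no clipping in that supremum. Hence
$$S_j\le\Delta+n\|\bar z\|^2/(A\tau_0).$$
When $n\|EX_jY\|^2\le L$ and $A$ is large enough, the last term is at most $L$. By Lemma A.1, such a group is selected with probability $O(e^{-2L})$. The number of other groups is at most $n\lambda_{\max}(\Sigma)/L$, because $\sum_j\|EX_jY\|^2\le\lambda_{\max}(\Sigma)EY^2$. ■

## Appendix 3. Proof of Theorem 3.2

Extend the sample to an infinite independent sequence, so that Step 1 can always be carried out. The actual rule differs from this version only when a Poisson variable of mean $n/2$ exceeds $n$. That event has probability at most $e^{-n/6}$, and the actual rule then selects nothing.

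Fix a group and drop the index $j$. The pairs $(S_a,W_a)$ are independent across cells. With the notation of Appendix 1 applied to each cell,
$$\sum_a\vartheta_a=\nu\|v\|^2,\qquad M_+:=\sum_aM_a=\nu Em^2,\qquad \sum_a\min(1,\lambda_a)\le\bar K.$$
Call a cell strong if $\theta_a>2\tau$, and weak otherwise. Put
$$\Theta=\sum_{a\text{ strong}}\theta_a,\qquad \Phi=\sum_{a\text{ weak}}\min(1,\vartheta_a)^{r+1}.$$

*The first sum.* An empty cell has $S_a=0$. By Lemma A.2 and the definition of $\tau$,
$$Ee^{(S_a-\tau)_+}\le1+\frac L{\bar K}(e^{M_a}-e^{-\lambda_a})\le\exp\Big\{M_a+\frac L{\bar K}\min(1,\lambda_a)\Big\}.$$
For a strong cell, the same lemma gives $Ee^{-\eta(S_a-\tau)_+}\le e^{-\eta\theta_a/2}$. Each of the following inequalities thus holds with probability at least $1-e^{-2L}$:
$$T_1\le M_++3L,\qquad T_1\ge\Theta/2-2L/\eta. \tag{A12}$$

*The second sum.* Condition on the forms and sum over $l$. The upper bounds of Lemma A.3 then hold for $W_a$, with constants depending on $r$. Put $\chi_a=\psi(W_a/b)$. By (A1),
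$$e^{\pm\chi_a}\le1\pm W_a/b+\tfrac54W_a^2/b^2,\qquad e^{\pm\chi_a}\le1+2|W_a|/b.$$
For a weak cell, $EW_a^2\le C\min(1,\lambda_a)+C\tau^2EW_a$. Since $\tau\le C(\bar K/L)^{1/4}$, we can fix $b_0$ so large that
$$\log Ee^{-\chi_a}\le-\frac{EW_a}{2b}+\frac{C\min(1,\lambda_a)}{b^2},\qquad
\log Ee^{\chi_a}\le\frac{3EW_a}{2b}+\frac{C\min(1,\lambda_a)}{b^2}.$$
For a strong cell, $\theta_a>1$, and so $\log Ee^{\pm\chi_a}\le C\theta_a/b\le CM_a/b$.

Now sum over cells. Use $EW_a\le rM_a$, Lemma A.4 and $\bar K/b+bL\le Ch$. Markov's inequality shows that each of the following holds with probability at least $1-e^{-2L}$:
$$T_2\le C(M_++h),\qquad T_2\ge c\Phi-C\Theta-Ch. \tag{A13}$$

*Proof of (b).* If $nEm^2\le h$, then $M_+\le h$, and always $L\le h$. Fix $C_0$ so large that the upper bounds in (A12) and (A13) are then below $C_0h$. Such a group is selected with probability at most $2e^{-2L}$. A union bound and (A11) prove (b).

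*Proof of (a).* Write $H=H(K)$. We first check that
$$h\le H,\qquad K^{r/(r+1)}h^{1/(r+1)}\le H,\qquad \tau h\le CH. \tag{A14}$$
If $K\le L$, then $h=L$ and $\tau=Ar$, so these are immediate. Otherwise $h\le\bar K=\min(K,n)$, and the first two follow from (3). For the third,
$$\tau h\le C(\bar Kh)^{1/2}\le C\bar K^{r/(r+1)}h^{1/(r+1)}\le CH.$$

By (A12), there is a constant $C_1$ such that the group is selected with probability at least $1-e^{-2L}$ whenever $\Theta\ge C_1h$. By (A13), there is a constant $C_2$ such that the same holds whenever $\Theta<C_1h$ and $\Phi\ge C_2h$.

Suppose that neither case applies. Use $\vartheta_a\le(4B+1)\theta_a$ for strong cells and for weak cells with $\vartheta_a>1$, and use Hölder's inequality for the remaining cells. By (A14),
$$\nu\|v\|^2\le C\Theta+C\tau\Phi+K^{r/(r+1)}\Phi^{1/(r+1)}\le C_3H.$$
This is impossible if the constant in (a) exceeds $(2r+4)C_3$. A union bound over $\mathcal M_*$ completes the proof. ■

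## Appendix 4. Proof of Theorem 3.3

*Reduction to one group.* We construct priors on the design and coefficient vector of one group. Let $\mathbb P_1$ be the resulting law of its $n$ covariates and responses. Let $\mathbb P_0$ have the same covariate law and independent fair signs as responses. It suffices that the required utility bound has prior probability at least $7/8$, and that every test $0\le\phi\le1$ satisfies
$$\mathbb E_1\phi\le J^{1/8}(\mathbb E_0\phi)^{1/2}+1/8. \tag{A15}$$

To see this, draw the designs of all groups independently from the prior. Let $P_j$ be the law in which group $j$ generates the response, and $P_0$ the law in which the responses are independent fair signs. Under both laws, the other groups have the same distribution and are independent of group $j$ and the responses. So (A15) applies to the conditional probability of selecting $j$.

For a rule with output $\mathcal M$, we have $\sum_jP_0(j\in\mathcal M)\le\sqrt J$. Jensen's inequality gives
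$$J^{-1}\sum_jP_j(j\in\mathcal M)\le J^{-1/8}+1/8.$$
Some model satisfying the utility bound therefore has miss probability at least $3/4-J^{-1/8}\ge1/2$.

*The term $L/n$.* Use one cell. Let its last coordinate be a fair sign $U$, and keep any other coordinates constant. Put $E(Y\mid U)=\rho U$, with $\rho^2=L/(4n)$. The utility is $\rho^2$, and the likelihood ratio has second moment $(1+\rho^2)^n\le J^{1/4}$. The Cauchy–Schwarz inequality gives (A15).

*The term $p/n$.* Draw a pair from Lemma A.5 with $r=p$ and $\epsilon=1$. Generate each observation from that pair with probability $\pi=\min\{1,p/(8n)\}$. Otherwise take a zero covariate and a fair sign. The utility is at least $\pi/3$.

By Markov's inequality, more than $p$ covariates are nonzero with probability at most $1/8$. Restricted to the complementary event, the likelihood ratio has second moment at most $2\le J^{1/4}$. This gives (A15). The two constructions together prove (a).

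*Local groups.* If $K\le L$, then $H(K)\le2L$, and the first construction proves (b). Assume $K>L$. Put
$$\bar K=\min(K,n),\qquad K_0=\lfloor K/2\rfloor-1,\qquad q=\frac{\bar K}{24K},\qquad
\lambda=\min\Big\{c_1\Big(\frac{\bar KL}{K^2}\Big)^{1/(2r+2)},\frac nK\Big\},$$
where $c_1\le1$ is a small absolute constant. Then $\lambda\le1$, and $K_0\ge K/3$ if $J_0$ is large.

Give each of $K_0$ cells an independent pair from Lemma A.5, with $\epsilon=L/(8K)$. Independently declare each cell heavy with probability $q$, and light otherwise. A heavy cell has weight 1, and its coefficient is replaced by zero. A light cell has weight $\lambda$ and keeps its coefficient. Add one further cell, with a covariate law from the same lemma, weight $2n$ and coefficient zero. Make the cell probabilities proportional to the weights.

With probability at least $7/8$, there are at most $\bar K/6$ heavy cells. There are then at least $K/6$ light cells, and the total weight is at most $3n$. Consequently,
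$$\|v\|^2\ge\frac{K\lambda}{54n}\ge c\min\{1,H(K)/n\}.$$

First suppose that each cell receives an independent Poisson number of observations, with mean equal to its weight. The cells are then independent under both hypotheses. Write $f_s(k)=e^{-s}s^k/k!$. A cell has $k$ observations with probability $\pi_k=qf_1(k)+(1-q)f_\lambda(k)$, and its likelihood ratio is then
$$1+\frac{(1-q)f_\lambda(k)}{\pi_k}(\mathcal L_k-1).$$
By Lemma A.5, the chi-squared divergence of one cell is at most
$$\epsilon+\sum_{k>r}\frac{f_\lambda(k)^2}{qf_1(k)}\,2^k\le\epsilon+\frac{e^3\lambda^{2r+2}}q.$$
The full likelihood ratio therefore has second moment at most
$$\exp\{L/8+24e^3c_1^4L\}\le J^{1/4},$$
provided $c_1$ is small enough.

Given the parameters, the total count is Poisson with mean at least $2n$. It is at least $n$ with probability at least $1-e^{-n/4}\ge7/8$. On that event, $n$ points chosen at random, in random order, form an independent sample from the constructed model. Apply $\phi$ to these points, and set the test to zero if there are too few. Its mean is at least $\mathbb E_1\phi-1/8$ under the alternative and at most $\mathbb E_0\phi$ under the null. The Cauchy–Schwarz inequality gives (A15) and proves (b).

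Finally, when $r=1$, the covariate in each cell takes only the values $\pm1$. Treating each combination of cell and sign as a level gives a factor with at most $K$ levels and the same regression function. When $r=2$, the covariate in each cell can be written as $(1,x)$ with $x\in[-1,1]$. An affine map of $x$ into the corresponding interval gives a piecewise linear basis in a scalar covariate. ■
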